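# A Short Proof of the Error Bound for Quantized Higher-Order Tensor Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the error bound of Wang, Wang, and Xiong for maximum likelihood recovery of a bounded $W$-order tensor of CANDECOMP/PARAFAC (CP) rank at most $r$ from quantized measurements. We keep their assumptions: every entry is observed, the quantization boundaries and the distribution of the independent noise are known, and the negative log-likelihood has bounded slope and uniformly positive curvature on the relevant interval. We give a short self-contained proof, which expands one product, applies the Cauchy–Schwarz inequality, and counts monomials. It needs no nuclear or spectral norm, no covering argument, and no tail bound other than Markov's inequality. The proof yields their bounds for general tensors and for SVD-tensors together, with the stated constants. It also lowers the rank factor in the squared error for general tensors from $r^{W-1}$ to $r$.**

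***Index Terms*—tensor recovery, quantization, CP rank, maximum likelihood, dimension counting**

## I. Introduction

Ratings, images, and sensor readings are often recorded with only a few bits per entry. One such measurement says little about the underlying value, but a low-rank structure lets many measurements inform each other. This principle was established for matrices [1], [2] and then carried over to tensors [3], [4].

Wang, Wang, and Xiong [5], [6] treat multi-level quantization under an exact CP rank constraint. Their main result, Theorem 1 of [5], concerns a fully observed $W$-order tensor of rank at most $r$. For side lengths of order $n$, it bounds the root mean square error of the constrained maximum likelihood estimator by $O(\sqrt{r^{W-1}W\log W/n^{W-1}})$, with explicit constants.

The usual analysis breaks the error into rank-one pieces and then controls the noise in every rank-one direction. We show that both steps can be skipped. The only fact we need about the rank constraint is that a tensor of rank at most $R$ is a homogeneous polynomial of degree $W$ in $R\sum_w n_w$ parameters.

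*a) Contributions:* Under the assumptions of Theorem 1 of [5], which are recalled in Sections II and III, we obtain the following.

- We prove that theorem, including its constants, from one elementary lemma. No result from the literature is used in the proof.
- The same argument proves Theorem 2 of [5] on SVD-tensors.
- The rate that [5] states for SVD-tensors holds for general tensors, with no orthogonality condition on the factors.

*b) Related Work:* Existing analyses of rank-constrained likelihood estimators [2], [4], [6], [7] start with a Taylor expansion, and so does ours. For tensors, the established continuation pairs the nuclear norm of the error with the spectral norm of the noise. A compact version for Gaussian denoising is in [8, Appendix A]. The spectral norm is bounded by the covering argument of Tomioka and Suzuki [9]. This is the simplest earlier route that we know. Spectral norm bounds without nets are now available [10], [11], but they still concern rank-one directions only.

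Linear dependence on the CP rank has appeared in neighboring problems. Zhang and Kileel [12] use real algebraic geometry to bound the metric entropy of low-rank tensors by the parameter count times logarithmic factors. Zhou and Zhu [13] attain the minimax rate for low-rank Bernoulli and Poisson means of fixed order with a different estimator.

Our argument combines two older ideas. The first is to bound a supremum of linear forms by lifting to tensor powers and counting the dimension of their span, as in Barvinok's approximation of norms by polynomials [14]. Related dimension counts underlie the norming sets used for tensor sketching in [15]. The second is to replace the exponential of a sum by a product of linear factors, a classical device associated with Riesz products and with Salem and Zygmund [16]. We are not aware of an earlier use of this combination in tensor recovery.

*c) Preliminaries And Notations:* Let $[n]=\{1,\dots,n\}$ and $W\ge2$. All tensors lie in $\mathbb R^{n_1\times\cdots\times n_W}$, and their entries are indexed by $i\in I=[n_1]\times\cdots\times[n_W]$. We set

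$$N=n_1n_2\cdots n_W,\qquad s=n_1+n_2+\cdots+n_W .$$

The entrywise inner product, the Frobenius norm, and the largest absolute entry are denoted by $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$. Logarithms are natural.

We have $\operatorname{rank}(\mathcal X)\le R$ when there are matrices $\mathbf A_w\in\mathbb R^{n_w\times R}$ such that

$$\mathcal X_{i_1,\dots,i_W}=\sum_{j=1}^R\prod_{w=1}^W(\mathbf A_w)_{i_w,j}. \tag{1}$$

If the columns of each $\mathbf A_w$ can be chosen nonzero and mutually orthogonal for some $R$, then $\mathcal X$ is called an SVD-tensor. The set of SVD-tensors is $\mathcal S_{\rm tsvd}$.

## II. Problem Formulation

The model is that of [5]. Given $\alpha>0$ and a positive integer $r$, the unknown tensor $\mathcal X^*$ belongs to

$$\mathcal S_f=\{\mathcal X:\ \|\mathcal X\|_\infty\le\alpha,\ \operatorname{rank}(\mathcal X)\le r\}. \tag{2}$$

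A noise tensor $\mathcal N$ has i.i.d. entries with a known distribution function $\Phi$. The boundaries $-\infty=\omega_0^*<\omega_1^*<\dots<\omega_K^*=\infty$ are also known. For every $i\in I$, we observe the label $\mathcal Q_i=l$ for which $\mathcal X_i^*+\mathcal N_i\in(\omega_{l-1}^*,\omega_l^*]$. The labels are therefore independent, and $P(\mathcal Q_i=l)=f_l(\mathcal X_i^*)$, where

$$f_l(x)=\Phi(\omega_l^*-x)-\Phi(\omega_{l-1}^*-x),\qquad \sum_{l=1}^K f_l(x)=1. \tag{3}$$

The task is to estimate $\mathcal X^*$ from $\mathcal Q$.

## III. Theoretical Analysis

With full observations, the negative log-likelihood is

$$F(\mathcal X)=-\sum_{i\in I}\log f_{\mathcal Q_i}(\mathcal X_i). \tag{4}$$

Following [5], (OPT1) minimizes $F$ over $\mathcal S_f$, and (OPT2) minimizes $F$ over $\mathcal S_f\cap\mathcal S_{\rm tsvd}$. The curvature and slope constants are

$$\gamma_\alpha=\min_{l\in[K]}\inf_{|x|\le2\alpha}\left\{\frac{\dot f_l^2(x)}{f_l^2(x)}-\frac{\ddot f_l(x)}{f_l(x)}\right\},\qquad
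L_\alpha=\max_{l\in[K]}\sup_{|x|\le2\alpha}\frac{|\dot f_l(x)|}{f_l(x)}. \tag{5}$$

We adopt the standing assumptions of [5]. Each $f_l$ is positive and twice differentiable on $[-2\alpha,2\alpha]$, so that (5) makes sense, and $\gamma_\alpha>0$, $L_\alpha<\infty$. Note that $\gamma_\alpha>0$ forces $L_\alpha>0$.

### A. Main Theoretical Results

*a) General Tensor:* Our bound applies to every feasible tensor that fits the data at least as well as the ground truth.

**Theorem 1:** Let $\mathcal X^*\in\mathcal S_f$ be fully observed under the model and assumptions above, and let $\delta\in[0,1]$. With probability at least $1-\delta$, every $\hat{\mathcal X}\in\mathcal S_f$ with $F(\hat{\mathcal X})\le F(\mathcal X^*)$ satisfies

$$\|\hat{\mathcal X}-\mathcal X^*\|_F^2\le\frac{24L_\alpha^2}{\gamma_\alpha^2}\Big(2rs\log\frac{4W}{3}+\log\frac1\delta\Big). \tag{6}$$

On the same event, every global minimizer $\hat{\mathcal X}$ of (OPT1) satisfies

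$$\frac{\|\hat{\mathcal X}-\mathcal X^*\|_F}{\sqrt N}\le\min(2\alpha,U_\alpha),\qquad
U_\alpha=\sqrt{\frac{64r^{W-1}L_\alpha^2\big(s\log(4W/3)+\log(2/\delta)\big)}{N\gamma_\alpha^2}}. \tag{7}$$

Inequality (7) is Theorem 1 of [5]. For $\delta=0$, the logarithms involving $\delta$ are read as $+\infty$.

*b) SVD-Tensor:* Theorem 2 of [5] is a second consequence of (6).

**Theorem 2:** In the setting of Theorem 1, suppose also that $\mathcal X^*\in\mathcal S_{\rm tsvd}$. With probability at least $1-\delta$, every global minimizer $\hat{\mathcal X}$ of (OPT2) satisfies

$$\frac{\|\hat{\mathcal X}-\mathcal X^*\|_F}{\sqrt N}\le\min(2\alpha,U'_\alpha),\qquad
U'_\alpha=\sqrt{\frac{64rL_\alpha^2\big(s\log(4W/3)+\log(2/\delta)\big)}{N\gamma_\alpha^2}}. \tag{8}$$

*c) Analysis:* After the Taylor expansion, the established route has five steps:

1. Apply the duality between the nuclear and spectral norms.
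2. Compress the error to a Tucker core and split it into at most $(2r)^{W-1}$ orthogonal rank-one terms, which bounds its nuclear norm.
3. Apply Hoeffding's inequality in a fixed rank-one direction.
4. Construct a net of each of $W$ spheres and bound its size.
5. Take a union bound and control the multilinear approximation error.

Lemma 1 below and the scalar inequality (14) replace all five steps. They also give better constants. Combining the five steps directly, with the spectral norm bound as stated in [9], produces $32(2r)^{W-1}$ and $\log(2W/\log(3/2))$ where (7) has $64r^{W-1}$ and $\log(4W/3)$. The power $r^{W-1}$ comes from step 2, which explains its absence from (6).

*d) Comparison with the fundamental limit:* Suppose the noise is Gaussian with variance $\sigma^2$, $r\le\min_w n_w$, and $n_{\max}=\max_w n_w\ge8$. Then the minimax root mean square error is at least of order $\min(\alpha,\sigma\sqrt{rn_{\max}/N})$, even from unquantized measurements [4, Section 3.2]; see also [5, Theorem 3]. Since $s\le Wn_{\max}$, the bound (6) and the trivial bound $2\alpha$ match this order in both the rank and the dimensions when $W,\alpha,\sigma,\delta$, and the boundaries are fixed.

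### B. Proofs

*a) A uniform bound for a random product:* The lemma controls all low-rank tensors by a single random variable.

**Lemma 1:** Let $\mathcal Z$ have independent mean-zero entries in $[-1,1]$, and let $R$ be a positive integer. There is a random variable $T\ge0$ with $\mathbb E\,T\le(4W/3)^{Rs}$ such that, simultaneously for all $\mathcal D$ of rank at most $R$,

$$\prod_{i\in I}(1+\mathcal Z_i\mathcal D_i)^2\le T\,e^{4\|\mathcal D\|_F^2}. \tag{9}$$

*Proof:* For a tensor $\mathcal Y$ and $0\le k\le N$, let $\phi_k(\mathcal Y)$ be the vector of products $\prod_{i\in J}\mathcal Y_i$, indexed by the $k$-element subsets $J\subseteq I$. Multiplying out gives

$$\prod_{i\in I}(1+\mathcal Y_i\mathcal Y'_i)=\sum_{k=0}^N\langle\phi_k(\mathcal Y),\phi_k(\mathcal Y')\rangle. \tag{10}$$

Let $\mathbf P_k$ be the orthogonal projection onto the deterministic space $V_k=\operatorname{span}\{\phi_k(\mathcal D):\operatorname{rank}(\mathcal D)\le R\}$, and put

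$$T=\sum_{k=0}^N4^{-k}\|\mathbf P_k\phi_k(\mathcal Z)\|_2^2 .$$

If $\operatorname{rank}(\mathcal D)\le R$, then $\phi_k(2\mathcal D)=2^k\phi_k(\mathcal D)$ lies in $V_k$. By (10), the Cauchy–Schwarz inequality, and (10) again,

$$\prod_i(1+\mathcal Z_i\mathcal D_i)^2=\Big(\sum_k\big\langle2^{-k}\mathbf P_k\phi_k(\mathcal Z),\,\phi_k(2\mathcal D)\big\rangle\Big)^2\le T\prod_i(1+4\mathcal D_i^2)\le T\,e^{4\|\mathcal D\|_F^2}.$$

This proves (9).

It remains to bound $\mathbb E\,T$. For two different subsets of $I$, some index belongs to exactly one of them. As the entries of $\mathcal Z$ are independent and centered, the matrix $\mathbb E[\phi_k(\mathcal Z)\phi_k(\mathcal Z)^{\top}]$ is therefore diagonal. Its diagonal entries lie in $[0,1]$, so

$$\mathbb E\|\mathbf P_k\phi_k(\mathcal Z)\|_2^2\le\operatorname{tr}\mathbf P_k=\dim V_k. \tag{11}$$

Let $d_j$ be the number of monomials of degree $j$ in $Rs$ variables. By (1), $\phi_k(\mathcal D)$ is a vector-valued homogeneous polynomial of degree $Wk$ in the $Rs$ entries of the factor matrices of $\mathcal D$. All its values lie in the span of its $d_{Wk}$ coefficient vectors. Hence $\dim V_k\le d_{Wk}$.

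Take $t=1-3/(4W)$. Bernoulli's inequality gives $t^W\ge1/4$, and thus

$$\mathbb E\,T\le\sum_{k=0}^N t^{Wk}d_{Wk}\le\sum_{j\ge0}d_jt^j=(1+t+t^2+\cdots)^{Rs}=(4W/3)^{Rs}.\qquad\blacksquare$$

*b) Proof of Theorems 1 and 2:* The bound $2\alpha$ in (7) and (8) always holds, since both tensors have entries in $[-\alpha,\alpha]$. We may therefore assume $\delta>0$.

Write $h_i=-\log f_{\mathcal Q_i}$. By (5), $|\dot h_i|\le L_\alpha$ and $\ddot h_i\ge\gamma_\alpha$ on $[-\alpha,\alpha]$. The variables $\mathcal Z_i=-\dot h_i(\mathcal X_i^*)/L_\alpha$ are independent and lie in $[-1,1]$. They are centered, because $L_\alpha\mathbb E\mathcal Z_i=\sum_l\dot f_l(\mathcal X_i^*)=0$ by (3). Let $T$ be given by Lemma 1 with $R=2r$. By Markov's inequality, with probability at least $1-\delta$,

$$T\le(4W/3)^{2rs}/\delta. \tag{12}$$

Now take any $\hat{\mathcal X}\in\mathcal S_f$ with $F(\hat{\mathcal X})\le F(\mathcal X^*)$, and set

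$$\mathcal D=\frac{\gamma_\alpha}{12L_\alpha}(\hat{\mathcal X}-\mathcal X^*).$$

This tensor has rank at most $2r$. Taylor's theorem gives

$$0\ge F(\hat{\mathcal X})-F(\mathcal X^*)\ge-L_\alpha\langle\mathcal Z,\hat{\mathcal X}-\mathcal X^*\rangle+\frac{\gamma_\alpha}{2}\|\hat{\mathcal X}-\mathcal X^*\|_F^2, \tag{13}$$

so $\langle\mathcal Z,\mathcal D\rangle\ge6\|\mathcal D\|_F^2$. Also, $|\mathcal D_i|\le1/6$, because

$$\gamma_\alpha|\hat{\mathcal X}_i-\mathcal X_i^*|\le|\dot h_i(\hat{\mathcal X}_i)-\dot h_i(\mathcal X_i^*)|\le2L_\alpha .$$

We next use

$$\log(1+u)\ge u-u^2\qquad(u>-1/2). \tag{14}$$

This holds because the difference of the two sides vanishes at $0$, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$. Applying (9), and then (14) with $u=\mathcal Z_i\mathcal D_i$, we obtain

$$\log T\ge2\sum_i\log(1+\mathcal Z_i\mathcal D_i)-4\|\mathcal D\|_F^2\ge2\langle\mathcal Z,\mathcal D\rangle-6\|\mathcal D\|_F^2\ge6\|\mathcal D\|_F^2=\frac{\gamma_\alpha^2}{24L_\alpha^2}\|\hat{\mathcal X}-\mathcal X^*\|_F^2 .$$

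Together with (12), this proves (6).

Finally, $\mathcal X^*$ is feasible for (OPT1), and for (OPT2) in the setting of Theorem 2. Every global minimizer of the respective problem therefore lies in $\mathcal S_f$ and satisfies $F(\hat{\mathcal X})\le F(\mathcal X^*)$. The right-hand side of (6) is at most $N(U'_\alpha)^2$ term by term, and $U'_\alpha\le U_\alpha$ because $r\le r^{W-1}$. This proves (7) and (8). $\blacksquare$

## IV. Conclusion

We have proved the two recovery error bounds of [5], under their original assumptions and with their original constants, from a Taylor expansion and one second-moment estimate. The rank constraint enters through a count of monomials, which also shows that the squared error bound for general tensors can be taken linear in $r$. As in the original theorems, all entries are observed and the quantization boundaries are known.
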